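\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\epsilon}
\newcommand{\Op}{O_{\prec}}
\newcommand{\tZ}{\tilde Z}

\begin{document}

\begin{center}
\large\bf Bartlett correction of empirical likelihood for partial functional linear regression, with spline dimension up to the order of the sample size
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\bf Abstract\end{center}

We study the empirical likelihood for the regression parameters of a partial functional linear model, with the $k$ B-spline coefficients of the slope function profiled out. We prove that it admits a Bartlett correction, although the nuisance parameter is infinite dimensional and the errors may be heteroscedastic. The uncorrected confidence region has coverage error of order $k/n$. An explicit data-driven factor reduces this to $k/n^2$, up to a spline approximation term and an arbitrarily small power of $n$. The dimension $k$ may grow like $n^r$ with $r$ arbitrarily close to one, and proportionally to $n$ for Gaussian curves. With quadratic splines the corrected error is $n^{-13/8+o(1)}$. The results extend to general linear models with many nuisance regressors.

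\section{Introduction}

Functional linear regression relates a scalar response to an observed curve. Its slope function is usually estimated by principal components (Hall and Horowitz (2007)) or by splines (Cardot et al. (2003)). The partial functional linear model (Zhang et al. (2007), Shin (2009)) adds ordinary covariates, whose coefficient $\beta$ is often the main object of interest. Zhou et al. (2016) proved asymptotic normality of the B-spline estimator of $\beta$.

Yuan and Zhang (2017) sought more accurate confidence regions through empirical likelihood (EL). They plugged a spline fit of dimension $k=o(\sqrt n)$ into the estimating equation and obtained a weighted chi-square limit. Their evidence on accuracy was numerical. EL did somewhat better than the normal approximation, but at $n=30$ the nominal $90\%$ regions of both methods covered less than $80\%$ of the time. This leaves open how large the coverage error of EL is in this model, and whether it can be corrected.

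In finite dimensions the answer is classical. A Bartlett correction reduces the error from $n^{-1}$ to $n^{-2}$ (DiCiccio et al. (1991)). This was extended to linear regression by Chen (1993), and to a fixed number of nuisance parameters by Chen and Cui (2006). For infinite dimensional or growing nuisance parameters, the results known to us are of first order. Zhu and Xue (2006) and Bravo et al. (2020) restore the chi-square limit by modifying the estimating function. Su and Chen (2024) combine a projection with a Bartlett correction in partially linear models, and report a chi-square limit and improved simulated coverage. Limit theorems for the joint EL ratio of all parameters allow dimensions up to about $n^{1/3}$ (Hjort et al. (2009)), $n^{1/2}$ (Chen et al. (2009)) and $n^{2/3}$ (Shen and Xu (2026)). Chang et al. (2021) point out the difficulty of analysing the profile ratio in high dimensions, and avoid it. When the number of regressors is proportional to $n$, first order valid inference is available from special variance estimators (Cattaneo et al. (2018), Jochmans (2022)) and from a modified jackknife EL (Matsushita and Otsu (2021)).

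In this paper we expand the distribution of the profile EL ratio of Owen (1991) with $k$ nuisance parameters, where $k$ may be as large as a fixed fraction of $n$. We show that a Bartlett correction gains essentially a factor $n$ throughout this range, from $k/n$ to $k/n^2$. The corrected region therefore has error $o(1/n)$ even with $n^{0.99}$ nuisance parameters and heteroscedasticity of unknown form. The proof never expands the joint ratio, and so it is not subject to the dimension restrictions above.

Section 2 gives the model and the assumptions. Section 3 defines the corrected ratio and states the theorems. Section 4 compares the coverage probabilities, and Section 5 contains the proofs.

\section{The model and its spline approximation}

We observe $n$ independent copies of $(Y,Z,X)$, where
\[
Y=Z^T\beta_0+\langle X,\alpha\rangle+\eps,\qquad E(\eps\mid Z,X)=0 .
\]
Here $Z\in\mathbb R^p$ with $p$ fixed, $X$ and $\alpha$ lie in $L^2([0,1])$, and $\langle\cdot,\cdot\rangle$ is the inner product of that space. Let $\phi_1,\dots,\phi_k$ be a B-spline basis of order $m$ (degree $m-1$), where $k=k_n$ is nonrandom. Let $B=[\langle X_i,\phi_j\rangle]$ have rows $B_i^T$, and let $A$ be the orthogonal projection onto its column space. Write ${\bf Y}$ and ${\bf Z}$ for the response vector and the $n\times p$ covariate matrix, and put
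\[
M=I-A,\qquad \tZ=M{\bf Z}.
\]
The $i$th row of an $n\times p$ matrix such as $\tZ$ is written $\tZ_i^T$. We assume the following, for some $c>0$, some $C$, and constants $C_q$ for every $q\ge2$.

\medskip
(A1) The knot spacings are at most $C/k$, and $k\ge n^{1/(2m)+c}$. Either $k\le n^{1-c}$, or $X$ is a centred Gaussian process and $k\le(1-c)n$.

(A2) $E\|X\|^2<\infty$, and $0<E|\langle X,\phi\rangle|^q\le C_q(E\langle X,\phi\rangle^2)^{q/2}$ for all $\phi\ne0$.

(A3) The coordinates of $Z$ are $\langle X,g_j\rangle+\eta_j$, where $E(\eta\mid X)=0$, $Var(\eta\mid X)\ge cI$ and $E(|\eta|^q\mid X)\le C_q$. The functions $\alpha,g_1,\dots,g_p$ belong to $C^m([0,1])$.

(A4) Given the covariates, $E|\eps|^q\le C_q$, and the law of $\eps$ dominates $c$ times Lebesgue measure on some interval of length $c$.
\medskip

Condition (A2) holds for nondegenerate Gaussian processes. It also holds for Karhunen--Lo\`eve expansions with positive eigenvalues and independent standardized scores with uniformly bounded moments. The linearity and smoothness in (A3) are those of Yuan and Zhang (2017). Our moment conditions and our lower bound on $k$ are stronger than theirs, and we need an absolutely continuous component in (A4). On the other hand, $k$ may be much larger, and the error law may depend on the covariates.

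Let $\mathcal D$ denote all the covariates. Put $\nu_{ji}=E(\eps_i^j\mid\mathcal D)$, $\sigma_i^2=\nu_{2i}$ and $\Omega=\diag(\sigma_i^2)$. By (A4), the $\sigma_i$ are bounded away from zero and infinity. Define
\[
w=\tZ(\tZ^T\Omega\tZ)^{-1/2},\qquad d=\Omega w,
\]
\[
V=\sum_i(M\Omega M)_{ii}\,w_iw_i^T,\qquad D=\sum_i\big(|d_i|^2-|(Md)_i|^2\big)w_iw_i^T,
\]
\[
a=\frac1p\Big\{\frac12\sum_i|w_i|^4\nu_{4i}-\frac13\sum_{i,l}(w_i^Tw_l)^3\nu_{3i}\nu_{3l}-\tr D\Big\}.
\]
The first two terms of $a$ form the classical Bartlett coefficient. The matrix $D$ vanishes when the error variance is constant. Finally, let
\[
\rho_n=\frac{k}{n^2}+\frac{1}{\sqrt n\,k^m}.
\]

\section{The empirical likelihood method}

We impose all the normal equations and maximize over the spline coefficients:
\[
\mathcal R_n(\beta)=\sup_{b\in\mathbb R^k}\sup\bigg\{\prod_{i=1}^nn\pi_i:\ \pi_i>0,\ \sum_i\pi_i=1,\ \sum_i\pi_i\binom{Z_i}{B_i}(Y_i-Z_i^T\beta-B_i^Tb)=0\bigg\}.
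\]
Let $\ell(\beta)=-2\log\mathcal R_n(\beta)$, with $\ell(\beta)=\infty$ if the constraints cannot be met. Below, $U\sim\mathcal N(0,I_p)$ is independent of the data, and $\mathcal I$ is any compact interval in $(0,\infty)$.

\begin{theorem}
Suppose (A1)--(A4) hold, and let $\delta>0$. Outside a set of designs of probability $O(n^{-3})$,
\[
\sup_{x\in\mathcal I}\Big|P\{\ell(\beta_0)\le x\mid\mathcal D\}-P\{(1+a)U^TV^{-1}U\le x\mid\mathcal D\}\Big|=O(n^\delta\rho_n).
\]
\end{theorem}

For $p=1$, this says that $\ell(\beta_0)$ is a rescaled $\chi^2_1$ variable up to the stated error. We now estimate the scale. Let $e=M({\bf Y}-{\bf Z}\beta)$ and $\hat\Omega=\diag(e_i^2)$. With $\circ$ denoting the entrywise product, define
\[
\hat S=\tZ^Te,\quad \hat V=\tZ^T\hat\Omega\tZ,\quad \hat J=\tZ^T\diag\{(M\circ M)^{-1}(e\circ e)\}\tZ,\quad \Pi=\tZ\hat V^{-1}\tZ^T.
\]
The matrix $\hat J$ is the variance estimator of Hartley et al. (1969) and Cattaneo et al. (2018), computed from the restricted residuals. Put
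\[
\hat a=\frac1p\Big\{\frac12\sum_i\Pi_{ii}^2e_i^4-\frac13\sum_{i,l}\Pi_{il}^3e_i^3e_l^3-\sum_i\Pi_{ii}\big(\hat\Omega\Pi\hat\Omega-M\hat\Omega\Pi\hat\Omega M\big)_{ii}\Big\}.
\]
The corrected ratio is
\begin{equation}\label{star}
\ell^*(\beta)=(1-\hat a)\,\frac{\hat S^T\hat J^{-1}\hat S}{\hat S^T\hat V^{-1}\hat S}\;\ell(\beta).
\end{equation}
We set $\ell^*=\ell$ if this expression is undefined, if $\hat J$ is not positive definite, or if $\hat a\ge1$. For $p=1$ the factor is $(1-\hat a)\hat V/\hat J$. For $p>1$ it also depends on the direction of $\hat S$, because $V$ need not be a multiple of the identity.

\begin{theorem}
Suppose (A1)--(A4) hold and $k\le(\frac12-c)n$. Let $\delta>0$. Outside a set of designs of probability $O(n^{-3})$,
\[
\sup_{x\in\mathcal I}\Big|P\{\ell^*(\beta_0)\le x\mid\mathcal D\}-P(\chi^2_p\le x)\Big|=O(n^\delta\rho_n).
\]
The same bound therefore holds unconditionally.
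\end{theorem}

Both theorems follow from a result on arbitrary nuisance regressors.

\begin{theorem}
Consider a sequence of fixed designs ${\bf Y}={\bf Z}\beta_0+Bb+f+\eps$, where $B$ has rank $k\ge1$ and $f=Mf$ is nonrandom. Let the errors be independent and centred, and let them satisfy (A4). Suppose that, for some $h=h_n$ and every $\delta>0$,
\begin{gather}
\tZ^T\tZ\ge cnI,\qquad \max_iA_{ii}\le h\le1-c,\label{D1}\\
\max_i|\tZ_i|=O(n^\delta),\qquad \|f\|+|\tZ^Tf|=O(n^\delta h).\label{D2}
\end{gather}
Then the bound of Theorem 1 holds with $h/n$ in place of $\rho_n$. If $h\le\frac12-c$, so does the bound of Theorem 2.
\end{theorem}

For fixed $k$, $f=0$ and leverages of order $1/n$, this is the classical rate $n^{-2}$, up to the factor $n^\delta$.

\section{Coverage probabilities}

Let $x_\gamma$ be the $1-\gamma$ quantile of $\chi^2_p$, where $0<\gamma<1$.

\begin{corollary}
Suppose (A1)--(A4) hold.

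(i) If the error variance is constant, then
\[
(1-\gamma)-P\{\ell(\beta_0)\le x_\gamma\}\asymp k/n .
\]
In this case $\ell(\beta_0)\Rightarrow\chi_p^2$ if and only if $k/n\to0$. If $k/n\to\kappa$, then $(1-\kappa)\ell(\beta_0)\Rightarrow\chi^2_p$.

(ii) The region $\{\beta:\ell^*(\beta)\le x_\gamma\}$ has coverage error $o(1/n)$ whenever $k\le n^{1-c}$. For $k\asymp n^{3/(2m+2)}$ its coverage error is $O(n^{-2+3/(2m+2)+\delta})$ for every $\delta>0$.

(iii) If $k\le(\frac12-c)n$, then $\ell^*(\beta)-\hat S^T\hat J^{-1}\hat S\to0$ in probability at $\beta=\beta_0+t/\sqrt n$, for every fixed $t$.
\end{corollary}

For the quadratic splines used by Yuan and Zhang (2017), take $k\asymp n^{3/8}$. With constant variance, the uncorrected profile region then undercovers by an amount of exact order $n^{-5/8}$. The corrected region has error $O(n^{-13/8+\delta})$. The exponent tends to the classical value $2$ as the smoothness increases. By (iii), the corrected test has the same local power as the robust score test.

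These comparisons are asymptotic, and we report no simulations. We do not claim that $\rho_n$ is the exact order of the corrected error, and we do not treat a data-dependent $k$.

\section{Proof}

We first reduce the problem to a fixed design (Lemma 1). We then approximate $\ell$ by a smooth function of finitely many polynomials in the errors (Lemmas 2 and 3). Lemmas 4--6 compute expectations of smooth functions of these polynomials, and Lemma 7 allows us to pass to distribution functions.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. As in Erd\H{o}s et al. (2013), we write $F\prec s$ or $F=\Op(s)$ if $|F|\le n^\delta s$ w.o.p. for every $\delta>0$, uniformly in any further indices. For vectors this refers to the Euclidean norm. The variables whose expectations we take have all their $L^q$ norms bounded by a constant times a fixed power of $n$. For them $\prec$ is equivalent to the corresponding moment bounds, and is preserved by conditional expectation.

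For independent centred variables with bounded moments, Whittle (1960) gives
\begin{equation}\label{wh}
b^T\eps\prec\|b\|,\qquad \eps^TH\eps-E\eps^TH\eps\prec\|H\|_F .
\end{equation}
For a polynomial $F$ in a Gaussian vector with bounded covariance, the $L^q$ Poincar\'e inequality gives
\begin{equation}\label{po}
\nabla F\prec s\quad\Longrightarrow\quad F-EF\prec s.
\end{equation}
The constants $c$ and $C$ may change from line to line.

\begin{lemma}
Assume (A1)--(A3). Put $f=M(\langle X_i,\alpha\rangle)_{i\le n}$ and $h=\max(\max_iA_{ii},\sqrt n\,k^{-m})$. Then w.o.p. $B$ has rank $k$ and (\ref{D1}) holds, with $h\le\frac12-c$ under the condition of Theorem 2. Moreover,
\[
\max_i|\tZ_i|\prec1,\qquad \|f\|+|\tZ^Tf|\prec h,\qquad h\prec n\rho_n.
\]
\end{lemma}

{\bf Proof:} If $X$ is centred Gaussian, the column space of $B$ is uniformly distributed. Then $A_{ii}$ has the Beta$(k/2,(n-k)/2)$ law, and
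\begin{equation}\label{beta}
A_{ii}=(k/n)\{1+\Op(k^{-1/2})\}.
\end{equation}
Otherwise $k\le n^{1-c}$. Change the basis so that $EB_iB_i^T=I$. By (A2), $|B_i|^2\prec k$. With $R_0=kn^{c/2}$, the matrices $B_iB_i^T1\{|B_i|^2\le R_0\}$ have mean at least $I/2$ for large $n$. By the matrix Chernoff inequality (Tropp (2012)), their sum is at least $nI/4$ except with probability $ke^{-n/(16R_0)}$. Thus $B$ has rank $k$ w.o.p., and $A_{ii}\prec k/n$. Since $\sqrt nk^{-m}\le n^{-c}$, the claims about $h$ follow.

Functions in $C^m$ are approximated uniformly by splines to order $k^{-m}$ (de Boor (2001)). Hence $\|f\|\prec\sqrt nk^{-m}$. Also $\tZ=M\eta+G$, where $\eta$ now denotes the $n\times p$ matrix of residuals in (A3), $G$ depends only on the curves, and $\|G\|_F\prec\sqrt nk^{-m}$. Conditionally on the curves, (\ref{wh}) gives $(M\eta)_i\prec1$, $\eta^Tf\prec\|f\|$ and
\[
\eta^TM\eta=\sum_iM_{ii}Var(\eta_i\mid X_i)+\Op(\sqrt n).
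\]
These bounds prove the remaining claims. \qed

\medskip
Until the proof of Theorem 3 is complete, we work under its assumptions. Put $\tau=h/n$. Since $1\le k\le nh$, we have $n^{-1}\le\sqrt\tau\le h$.

Products, powers and quotients of $n$-vectors are entrywise. The symbol $w^j$ stands for any product of $j$ columns of $w$, so that $\|w^j\|_\infty\prec n^{-j/2}$. Note that $Aw=0$ and $w^Td=I$. Define
\[
N=M+Adw^T,\qquad\text{so that}\qquad w^TN=w^T,\quad Nd=d,\quad AN=Adw^T .
\]
For $K\in\{M,N\}$ we have $\|K\|\le C$, and
\begin{equation}\label{K}
I-K\text{ has rank at most }k,\text{ entries }\Op(h),\text{ and rows and columns of norm }\Op(\sqrt h).
\end{equation}
This follows from $I-N=A(I-dw^T)$, since the rows of $A$ have norm at most $\sqrt h$. Consequently $E(K\eps)_i^2-\sigma_i^2\prec h$. Also, for every vector $b$ and every column $K_{\cdot i}$,
\begin{equation}\label{col}
A(bK_{\cdot i})\prec\sqrt h\,\|b\|_\infty .
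\end{equation}

We regard the following quantities as polynomials in $\eps\in\mathbb R^n$. \emph{The observed data at $\beta_0$ correspond to evaluating them at $\eps+f$.} Let
\[
S=w^T\eps,\qquad e=M\eps,\qquad u=N\eps=e+AdS,\qquad P_j=\sum_i(w_iu_i)^{\otimes j},
\]
and $P=(P_1,\dots,P_5)$. Thus $P_1=S$. The vector $\xi=\eps-dS$ is uncorrelated with $S$, and $w^T\xi=0$. With $\zeta=M\xi=N\xi$,
\[
u=dS+\zeta,\qquad e=MdS+\zeta .
\]
It follows that $v:=EP_2=V+D$. We have $D\prec1/n$ and $v-I\prec h$. For large $n$ the eigenvalues of $V$ and $v$ lie in $[c,C]$. Finally, put
\[
\tilde\lambda=v^{-1}\{S-(P_2-v)v^{-1}S+P_3[v^{-1}S,v^{-1}S]\},\qquad\tilde\mu=w\tilde\lambda,
\]
\[
y=A(\tilde\mu^2u-\tilde\mu^3u^2),\qquad z=A(\tilde\mu u^2-\tilde\mu^2u^3-dS).
\]

\begin{lemma}
The following hold both at $\eps$ and at $\eps+f$. First, $|S|+\|u\|_\infty+\|e\|_\infty\prec1$, $P_2-v\prec n^{-1/2}$, and $P_j\prec n^{1-j/2}$ for $j\ge3$. Second, if $b$ and $H$ are nonrandom, $\|H\|\le1$, $H$ has rank at most $2k$, and $K\in\{M,N\}$, then
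\begin{equation}\label{low}
\|H\{b\,K\eps\}\|+\|H\{b((K\eps)^2-\sigma^2)\}\|\prec\sqrt{nh}\,\|b\|_\infty .
\end{equation}
Third, $y\prec\sqrt\tau$ and $z\prec\sqrt h$.
\end{lemma}

{\bf Proof:} The first group of bounds follows from (\ref{wh}). For (\ref{low}), expand in an orthonormal basis of the row space of $H$. Each of the at most $2k$ coordinates is a linear or quadratic form with fluctuation $\Op(\|b\|_\infty)$. The vector of means has norm $\Op(h\sqrt n\|b\|_\infty)$. Adding $f$ affects none of these bounds, because $\|f\|\prec h$.

The bound on $y$ follows from (\ref{low}) and $\tilde\mu^3u^2\prec1/n$. For $z$, use $\tilde\lambda-S\prec h+n^{-1/2}$ and
\[
z=A\{\tilde\mu(u^2-\sigma^2)\}+Ad(\tilde\lambda-S)-A(\tilde\mu^2u^3).
\]
\qed

\medskip
Let $\Lambda(P)$ be twice the value of $\lambda\mapsto\sum_{j\le5}(-1)^{j-1}P_j[\lambda^{\otimes j}]/j$ at its critical point near $P_2^{-1}P_1$. This is a smooth function when $P_1$ is bounded, $P_2$ lies in a compact set of positive definite matrices, and $P_3,P_4,P_5$ are small. It is \emph{even}, by which we mean unchanged when $P_1,P_3,P_5$ all change sign. Write $\ell=\ell(\beta_0)$.

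\begin{lemma}
For every $C$ there is a $C'$ such that, w.o.p., $\ell\le C$ implies $|S|\le C'$, and $|S|\le C$ implies $\ell\le C'$. On either event,
\[
\ell=\Lambda(P)-2y^Tz+\Op(\tau).
\]
Here all statistics are evaluated at $\eps+f$.
\end{lemma}

{\bf Proof:} \emph{Step 1: localization.} The possible residual vectors are $r=u+z'$ with $z'$ in the range of $A$. The constraints are homogeneous in the weights. Hence $\ell$ is the infimum of $2\sum_i(\omega_i-1-\log\omega_i)$ over positive vectors $\omega$ such that, for one of these $r$,
\[
A(\omega r)=0,\qquad w^T(\omega r)=0.
\]
On a fixed sublevel set of the objective, $c\le\omega_i\le C$ and $\|\omega-1\|\le C$. The following bounds are uniform over such a set.

Let $G_\omega$ be the inverse of $A\diag(\omega)A$ on the range of $A$, so that $\|G_\omega\|\le C$. The first constraint gives
\[
z'=-G_\omega A\{dS+(\omega-1)u\}\prec1.
\]
With $W=\diag(u)w$, the second constraint becomes $\Phi(\omega)=0$, where
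\[
\Phi(\omega)=S+W^T(\omega-1)+w^T\{(\omega-1)z'\}=S+W^T(\omega-1)+\Op(n^{-1/2}).
\]
Since $W^TW=P_2$, a bound on $\ell$ gives a bound on $S$. Conversely, suppose $|S|\le C$. Brouwer's theorem, applied to $\theta\mapsto\theta+P_2^{-1}\Phi(1-W\theta)$ on a ball of fixed radius, gives a feasible $\omega=1-W\theta$ with bounded objective. In both cases a global minimizer exists by compactness.

\emph{Step 2: the Lagrange equations.} The transposed Jacobian of $\Phi$ is $\diag(r)w^\omega$, where
\[
w^\omega=w-G_\omega A\diag(\omega-1)w=w+\Op(n^{-1/2}).
\]
It differs from $W$ by $\Op(n^{-1/2})$, so its singular values are bounded below. At the minimizer, therefore, $1/\omega=1+\mu r$ with $\mu=w^\omega\lambda$ and $|\lambda|\le C$. We have $A(\omega\mu)=0$ and $\mu=w\lambda+y'$, where $y'$ is in the range of $A$ and $y'\prec n^{-1/2}$. Together with the constraints, this gives
\begin{equation}\label{lag}
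y'=A\frac{\mu^2r}{1+\mu r},\qquad z'=A\Big(\frac{\mu r^2}{1+\mu r}-dS\Big),\qquad S=w^T\frac{\mu r^2}{1+\mu r}.
\end{equation}
Also $\sum_i(\omega_i-1)=-\mu^T(\omega r)=0$, so $\ell=2\sum_i\log(1+\mu_ir_i)$.

\emph{Step 3: solving them.} In the region $\|\mu\|_\infty\prec n^{-1/2}$, $\|r\|_\infty\prec1$, a change $(\dot\mu,\dot r)$ moves $\mu r^2/(1+\mu r)$ by $\Op(\|\dot\mu\|+n^{-1/2}\|\dot r\|)$. It moves $\mu^2r/(1+\mu r)$ by $n^{-1/2}$ times this bound. Put
\[
t=\|y'\|+n^{-1/2}\|z'\|+n^{-1}\prec n^{-1/2},\qquad L(\lambda)=\sum_i\log(1+\lambda^Tw_iu_i).
\]
The last equation in (\ref{lag}) gives $\nabla L(\lambda)\prec t$. Direct expansion gives $\nabla L(\tilde\lambda)\prec1/n$, and $-\nabla^2L=v+\Op(n^{-1/2})$ on bounded sets. Thus $\lambda-\tilde\lambda\prec t$. The first two equations now give
\[
y'-y\prec n^{-1/2}t,\qquad z'-z\prec t.
\]
By Lemma 2, $t\prec\sqrt\tau+n^{-1/2}t\prec\sqrt\tau$.

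\emph{Step 4: the value.} We have exactly $\mu^Tr=\lambda^TS+y'^T(AdS+z')$. Expand $\log(1+x)-x$ at $x=\mu_ir_i$ around $\lambda^Tw_iu_i$. The vector of increments is $(w\lambda)z'+y'u+y'z'\prec\sqrt\tau$, so the second order remainder is $\Op(\tau)$. By the bounds of Step 3, the three first order terms are
\[
-y^Tz'+\Op(\tau),\qquad -(z+AdS)^Ty'+\Op(\tau),\qquad \Op(\tau).
\]
Therefore
\[
\ell/2=L(\lambda)+(y'-y)^T(z'-z)-y^Tz+\Op(\tau).
\]
The second term is $\Op(\tau)$. Since $\nabla L(\lambda)\prec\sqrt\tau$, the value $L(\lambda)$ is within $\Op(\tau)$ of the maximum of $L$. That maximum is $\Lambda(P)/2+\Op(n^{-2})$, because $\sum_i|w_iu_i|^6\prec n^{-2}$. \qed

\medskip
We shall compare $P$ with sums of independent terms. Let
\[
P_j^\circ=\sum_i(w_i\eps_i)^{\otimes j}\quad(j\ne2),\qquad P^\circ_2=v-I+\sum_i(w_i\eps_i)^{\otimes2}.
\]
Put $\|\theta\|_*=|w^T\theta|+n^{-1/2}\|\theta\|$ and
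\[
\Xi=2+\sqrt n\max_i|w_i|+|S|+\|\eps\|_\infty+\|u\|_\infty+\|e\|_\infty .
\]
Call a smooth function $F$ on $\mathbb R^n$ \emph{regular} if, for each $q\ge0$ and all arguments,
\[
|\nabla^qF[\theta_1,\dots,\theta_q]|\le\Xi^{C_q}\|\theta_1\|_*\cdots\|\theta_q\|_* .
\]
Regularity is preserved by products, and by composition with functions whose derivatives are bounded. We have $\Xi\prec1$ at any random vector with independent centred coordinates and bounded moments, also after adding $sf$ with $|s|\le1$. At such a vector, the partial derivatives of order $q$ of a regular function are $\Op(n^{-q/2})$.

The power sums $P_j$, $P_j^\circ$ and $\hat P_j=\sum_i(w_ie_i)^{\otimes j}$ are regular. For $j=1$ this is clear. For $j\ge2$, their gradients have norm at most $\Xi^Cn^{(1-j)/2}$, and their derivatives of order $2\le q\le j$ are at most $\Xi^Cn^{-j/2}\prod_l\|\theta_l\|$.

Call a regular polynomial $\Delta$ \emph{negligible} if $\|\nabla\Delta\|\le\Xi^Cn^{-1/2}$ and if, \emph{when $\eps\sim\mathcal N(0,\Omega)$}, the following hold.

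\medskip
(N1) $\Delta\prec\sqrt\tau$, \ $E(\Delta\mid S)\prec\tau$, \ and $E\{\Delta(P_2^\circ-v)\mid S\}\prec\tau$.

(N2) Every partial derivative of $\Delta$ of order $q\ge1$ is $\Op(hn^{-q/2})$.
\medskip

The factor in (\ref{star}) is unchanged when $\tZ$ is replaced by $w$, and we make this replacement from now on. Then $\hat S=S$ and $\hat V=\hat P_2$. Put $R=\hat V-\hat J$. Let $\hat\Gamma$ and $\Gamma$ be the four-index arrays with entries $\hat d^TH\hat d$ and $d^THd$, where $\hat d=\diag(e^2)w$ and $H$ ranges over the matrices $\diag(w^2)-M\diag(w^2)M$. The three sums in $\hat a$ are contractions of $\hat P_4$, $\hat P_3^{\otimes2}$ and $\hat\Gamma$ with copies of $\hat V^{-1}$.

\begin{lemma}
The entries of the following are negligible:

(a) $P_j-P_j^\circ$ for $2\le j\le5$;

(b) $y^Tz$;

(c) $\hat P_4-P_4$ and $\hat P_3^{\otimes2}-P_3^{\otimes2}$;

(d) $\hat\Gamma-\Gamma$;

(e) $R-(V-I)$, provided $h\le\frac12-c$.

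\noindent Those in (b)--(e) are even functions of $\eps$.
\end{lemma}

{\bf Proof:} Evenness is immediate. Under the Gaussian law, $\xi$ is symmetric and independent of $S$, and
\[
P_2^\circ-v=Q_0+\Op(1/n),\qquad Q_0=\sum_iw_iw_i^T(\xi_i^2-E\xi_i^2)\prec n^{-1/2}.
\]
When $\Delta\prec\sqrt\tau$, we may thus replace $P_2^\circ-v$ by $Q_0$ in (N1). The last two conditions in (N1) then involve only the part $\Delta^{\rm ev}$ of $\Delta$ that is even in $\xi$. Both hold if $\Delta^{\rm ev}\prec\tau$. The last one also holds if $\Delta-E\Delta\prec\tau\sqrt n$.

\emph{(a) and (c).} Regularity and the gradient bound were noted above. For $K\in\{M,N\}$, a partial derivative of order $q\le j$ of $\sum_lw_l^j(K\eps)_l^j$ is a constant times
\[
\sum_lw_l^j(K\eps)_l^{j-q}K_{li_1}\cdots K_{li_q}.
\]
Substitute $K=I-(I-K)$ in the last $q$ factors and use (\ref{K}). Since $(K\eps)_l-\eps_l\prec\sqrt h$, the term with only identity factors differs from the derivative of $P_j^\circ$ by $\Op(\sqrt hn^{-j/2})$ if $q<j$. It equals that derivative if $q=j$. If $q\ge2$, every other term is $\Op(hn^{-j/2})$: either it has a single summand, or we apply Cauchy--Schwarz to two columns of $I-K$. If $q=1$, the other term is $\Op(\sqrt h/n)$, by (\ref{wh}) for $j=2$ and by Cauchy--Schwarz for $j\ge3$. This proves (N2) for $P_j-P_j^\circ$ and $\hat P_j-P_j^\circ$.

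Odd power sums have mean zero. By (\ref{po}), $P_3,P_3^\circ,\hat P_3\prec1/n$ and $P_5,P_5^\circ\prec n^{-2}$. This settles $j=5$ and, with the product rule, $\hat P_3^{\otimes2}-P_3^{\otimes2}$. It remains to check (N1) for $j=2,3,4$.

For $j=2$, $\Delta=\eps^TH_0\eps-E\eps^TH_0\eps$ with $H_0=N^T\diag(w^2)N-\diag(w^2)$. This matrix has rank at most $2k$ and norm $\Op(1/n)$, so $\Delta\prec\sqrt\tau$. Because $Nd=d$, we have $d^TH_0d=0$, and hence $\Delta^{\rm ev}=\xi^TH_0\xi-E\xi^TH_0\xi$. Its conditional mean is zero. With $\Sigma=Var(\xi)$, its covariance with an entry of $Q_0$ is $2\tr\{H_0\Sigma\diag(w^2)\Sigma\}\prec k/n^2\le\tau$.

For $j=3$, $\Delta^{\rm ev}=3\sum_iw_i^3(dS)_i(\zeta_i^2-\xi_i^2)$. This is a quadratic form in $\xi$ of rank at most $2k$ and norm $\Op(n^{-2})$, so it is $\Op(\tau)$.

Both $P_4-P_4^\circ$ and $\hat P_4-P_4$ are $\Op(1/n)$. By (\ref{po}) their fluctuations are $\Op(n^{-3/2})$, and $n^{-3/2}\le\tau\sqrt n$. The conditional mean of the first is $\Op(\tau)$, since $E\zeta_i^2-E\xi_i^2=Eu_i^2-\sigma_i^2\prec h$. The conditional mean of the second is $\Op(n^{-2})\sum_i(|d_i|^2+|(Md)_i|^2)=\Op(n^{-2})$.

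\emph{(b).} The vector $y$ is a combination, with regular coefficients, of the vectors $A(w^{j+1}u^j)$ for $j=1,2$. Likewise $z$ is a combination of the columns of $Ad$ and of $A(w^ju^{j+1})$ for $j=1,2$. Differentiating shows that $\sqrt n\,y$ and $z/\sqrt n$ satisfy the regularity bounds in Euclidean norm, and that $z$ itself does for $q\le1$. This gives regularity and the gradient bound for $y^Tz$. By (\ref{col}) and (\ref{low}), partial derivatives of any order $q\ge0$ satisfy
\[
\partial^qy\prec\sqrt{h/n}\;n^{-q/2},\qquad\partial^qz\prec\sqrt{hn}\;n^{-q/2}.
\]
This proves (N2). By Lemma 2, $y^Tz\prec\sqrt{\tau h}\le\sqrt\tau$.

Put $\mu_0=wv^{-1}S$. Then
\[
y-A(\mu_0^2\zeta)=A\big\{(\tilde\mu^2-\mu_0^2)u+\mu_0^2\,d(S-v^{-1}S)-\mu_0^3(u^2-\sigma^2)-(\tilde\mu^3-\mu_0^3)u^2\big\}.
\]
Each term is $\Op(\sqrt h/n)$, by (\ref{low}), $v-I\prec h$ and $\tilde\lambda-v^{-1}S\prec n^{-1/2}$. Since $A(\mu_0^2\zeta)$ is odd in $\xi$, we get $y^{\rm ev}\prec\sqrt h/n$.

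Changing the sign of $\xi$ changes $\tilde\lambda$ by $\Op(1/n)$ and $u^2$ by $-4(dS)\zeta$. By (\ref{low}), it changes $A(\tilde\mu u^2)$ by $\Op(\sqrt\tau)$. Also $A(w^2u^3)\prec\sqrt\tau$, because each of its $k$ coordinates has mean zero and gradient $\Op(1/n)$. Hence $z^{\rm odd}\prec\sqrt\tau$, and
\[
(y^Tz)^{\rm ev}=(y^{\rm ev})^Tz^{\rm ev}+(y^{\rm odd})^Tz^{\rm odd}\prec\tau .
\]

\emph{(d).} With $D_0=\diag(w^2)$ we have $H=AD_0+D_0A-AD_0A$, which has rank at most $2k$ and norm at most $\Xi^C/n$. The derivatives of $\hat d$ of orders one and two are at most $\Xi^Cn^{-1/2}\prod_l\|\theta_l\|$. This gives regularity and the gradient bound. A partial derivative of a column of $\hat d$ has the form $bM_{\cdot i}$ with $\|b\|_\infty\prec n^{-1/2}$. By (\ref{col}), for $q,q'\in\{1,2\}$,
\[
H\partial^q\hat d\prec\sqrt h\,n^{-3/2},\qquad(\partial^q\hat d)^TH\partial^{q'}\hat d\prec hn^{-2}.
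\]
This proves (N2).

By (\ref{low}), $(\hat d-d)^TH(\hat d-d)\prec\tau$. The cross terms have the form $b^T(e^2-\sigma^2)$ with $\|b\|\prec n^{-3/2}$. Since $|(Md)_i|\prec\sqrt h$, we have $E(e_i^2\mid S)-\sigma_i^2\prec h$. The cross terms therefore have conditional mean $\Op(\tau)$ and fluctuation $\Op(n^{-3/2})$. This proves (N1).

\emph{(e).} The matrix $M\circ M$ is diagonally dominant, with margin $M_{ii}(2M_{ii}-1)\ge c$. Its inverse is thus bounded on $\ell^\infty$, while $I-M\circ M$ has norm at most $3h$ there. So each entry of $R$ is $b^Te^2$, where $b=\{I-(M\circ M)^{-1}\}w^2$ and $\|b\|_\infty\le\Xi^C\tau$. Regularity and the gradient bound follow as for $P_2$. Since $Ee^2=(M\circ M)\sigma^2$, we have $E\hat J=I$ and $ER=V-I$. Finally, $R-ER\prec\tau\sqrt n$, the partial derivatives of orders one and two are $\Op(\tau)$, and the conditional mean of $R-ER$ has entries $\sum_ib_i\{(MdS)_i^2-|(Md)_i|^2\}\prec\tau$. \qed

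\medskip
Let $\Delta$ collect the statistics in (b)--(e), omitting (e) when it is not assumed. \emph{Adding the point $x\in\mathbb R^p$} means translating $P$ by $(x,x^{\otimes2},\dots,x^{\otimes5})$. Let $L_{ji}$ be the differential operator that gives the coefficient of $s^j$ in the Taylor expansion of a function of $P$ after adding the point $sw_i$. Define
\[
\mathcal L=\sum_i\Big(\nu_{4i}L_{4i}-\frac12\sigma_i^4L_{2i}^2\Big)+\frac12\sum_{i,l}\nu_{3i}\nu_{3l}L_{3i}L_{3l}.
\]
The coefficients of $\mathcal L$ are $\Op(1/n)$.

\begin{lemma}
There is a fixed integer $q_0$ such that, uniformly over smooth even functions $\Psi(P,\Delta)$ with $\|\Psi\|_{C^{q_0}}\le1$,
\[
E\big[\Psi(P,\Delta)|_{\eps+f}\big]=E\big[\{(1+\mathcal L)\Psi\}(U,v,0,0,0;0)\big]+\Op(\tau).
\]
\end{lemma}

{\bf Proof:} We use an iterated form of Lindeberg's replacement. Let $\mathcal T_i$ and $\mathcal T_i'$ average a function over random translations of its argument. Suppose Taylor's formula gives
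\[
\mathcal T_i=\mathcal T_i'(1+\mathcal K_i)+\Op(n^{-3}),\qquad\mathcal K_i=\mathcal K_{3i}+\mathcal K_{4i}+\mathcal K_{5i}.
\]
Here $\mathcal K_{ji}$ is a differential operator with constant coefficients, which has parity $(-1)^j$ and contributes a factor $\Op(n^{-j/2})$. All these operators commute, and telescoping gives
\begin{equation}\label{tel}
\prod_i\mathcal T_i=\prod_i\mathcal T'_i+\sum_i\Big(\prod_{l<i}\mathcal T_l\Big)\Big(\prod_{l\ge i}\mathcal T'_l\Big)\mathcal K_i+\Op(n^{-2}).
\end{equation}
Apply this three more times to the remaining unprimed products. The fourfold sum is $\Op(n^4n^{-6})$. Suppose the function is even and the primed translations are symmetric. Then the terms of orders $3$, $5$, $(3,4)$ and $(3,3,3)$ vanish, and we obtain
\begin{equation}\label{lind}
\prod_i\mathcal T_i=\Big(\prod_i\mathcal T'_i\Big)\Big(1+\sum_i\mathcal K_{4i}+\sum_{i<l}\mathcal K_{3i}\mathcal K_{3l}\Big)+\Op(n^{-2}).
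\end{equation}

First let $\mathcal T_i$ add $\eps_i$ to the $i$th coordinate of $\mathbb R^n$, and let $\mathcal T_i'$ add a $\mathcal N(0,\sigma_i^2)$ variable. Then $\mathcal K_{ji}$ is $\partial_i^j/j!$ times the $j$th cumulant of $\eps_i$. The required bounds hold for every regular function, since the Taylor remainders are evaluated at vectors with independent centred coordinates and bounded moments.

\emph{Step 1: removing $f$.} The function $F=\Psi(P,\Delta)$ is even in $\eps$ and regular up to order $q_0$. By (\ref{D2}), $\|f\|_*\prec hn^{-1/2}$. Hence $F(\eps+f)=F(\eps)+\nabla F(\eps)[f]+\Op(\tau)$. The linear term is odd, so its Gaussian expectation vanishes. By (\ref{tel}), its true expectation is $\Op(n^{-1/2}\|f\|_*)=\Op(\tau)$.

\emph{Step 2: removing the negligible statistics.} With $\bar\Delta=(P-P^\circ,\Delta)$, let
\[
F_1=\Psi(P,\Delta)-\Psi(P^\circ,0)=\int_0^1\bar\Delta\cdot\nabla\Psi\{(P^\circ,0)+s\bar\Delta\}\,ds .
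\]
This function is regular and even, so (\ref{lind}) applies. Under the Gaussian law, (N2) and $\bar\Delta\prec\sqrt\tau\le h$ give $\partial^qF_1\prec hn^{-q/2}$. The two sums in (\ref{lind}) therefore contribute $\Op(\tau)$.

Under the same law, $P_3^\circ,P_4^\circ,P_5^\circ\prec1/n$. Expanding $\Psi$ around $(S,v,0,0,0;0)$ gives
\[
F_1=\Psi_1(S)[\bar\Delta]+\Psi_2(S)[\bar\Delta,P_2^\circ-v]+\Op(\tau)
\]
with bounded $\Psi_1$ and $\Psi_2$. By (N1), its Gaussian expectation is $\Op(\tau)$. Thus $EF_1\prec\tau$ under the true law.

\emph{Step 3: the independent sums.} Now apply (\ref{lind}) to $\Psi(\cdot,0)$, starting at $(0,v-I,0,0,0)$. Let $\mathcal T_i$ add the point $w_i\eps_i$. Let $\mathcal T_i'$ translate by $(w_i\eps_i',\sigma_i^2w_iw_i^T,0,0,0)$, where $\eps_i'\sim\mathcal N(0,\sigma_i^2)$. Up to $\Op(n^{-3})$,
\[
\mathcal T_i=1+\sum_{j=2}^5\nu_{ji}L_{ji},\qquad\mathcal T_i'=1+\sigma_i^2L_{2i}+\tfrac12\sigma_i^4L_{2i}^2 .
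\]
Hence
\[
\mathcal K_{3i}=\nu_{3i}L_{3i},\quad\mathcal K_{4i}=\nu_{4i}L_{4i}-\tfrac12\sigma_i^4L_{2i}^2,\quad\mathcal K_{5i}=\nu_{5i}L_{5i}-\sigma_i^2\nu_{3i}L_{2i}L_{3i}.
\]
The primed translations lead to $(U,v,0,0,0)$. The terms $i=l$ in the double sum of $\mathcal L$ total $\Op(n^{-2})$. \qed

\medskip
The next lemma is the identity behind the classical correction of DiCiccio et al. (1991). We derive it by a change of variables, in the spirit of Bickel and Ghosh (1990) and Mykland (1995).

\begin{lemma}
Let $\varphi$ be smooth and constant near $+\infty$, and put $I_\varphi=p^{-1}E\{|U|^2\varphi'(|U|^2)\}$. At $P=(U,I,0,0,0)$,
\[
EL_{2i}^2\varphi(\Lambda)=0,\qquad EL_{4i}\varphi(\Lambda)=\tfrac12|w_i|^4I_\varphi,\qquad EL_{3i}L_{3l}\varphi(\Lambda)=-\tfrac23(w_i^Tw_l)^3I_\varphi .
\]
\end{lemma}

{\bf Proof:} If $P_2=I+sw_iw_i^T$, $P_1\sim\mathcal N(0,P_2)$ and $P_3=P_4=P_5=0$, then $\Lambda\sim\chi^2_p$ for all $s\ge0$. The coefficient of $s^2$ in $E\varphi(\Lambda)$ gives the first identity.

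For the others, add two small points $x_1,x_2$, and put $s_l=\lambda^Tx_l$. We need the terms of bidegree $(4,0)$ and $(3,3)$ in $(x_1,x_2)$. To these orders, $\Lambda$ is the critical value of
\[
2\lambda^TU-|\lambda|^2+2\log(1+s_1)+2\log(1+s_2).
\]
At the critical point,
\[
U=\lambda-\frac{x_1}{1+s_1}-\frac{x_2}{1+s_2},\qquad\Lambda=|\lambda|^2+g(s_1)+g(s_2),
\]
where $g(s)=2\log(1+s)-2s/(1+s)=s^2-\frac43s^3+\frac32s^4-\cdots$.

After subtracting a constant from $\varphi$, the integration is over a bounded set, and we may change variables from $U$ to $\lambda$. In either variable, each Taylor coefficient is a finite sum of Gaussian integrals of polynomials times derivatives $\varphi^{(j)}(|\cdot|^2)$. Identities between such expressions extend to decreasing exponentials by truncation. By uniqueness of Laplace transforms, it suffices to check the lemma on these.

So take $\varphi(x)=\exp\{-(\vartheta^{-1}-1)x/2\}$ with $0<\vartheta<1$. Then $I_\varphi=\frac12(\vartheta-1)\vartheta^{p/2}$. Put $c_{12}=x_1^Tx_2$ and $\varkappa=(1+s_1)(1+s_2)$. After the change of variables, $E\varphi(\Lambda)$ is, coefficient by coefficient, $\vartheta^{p/2}$ times the expectation over $\lambda\sim\mathcal N(0,\vartheta I)$ of
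\begin{equation}\label{int}
e^{-c_{12}/\varkappa}\big\{F(x_1)F(x_2)-c_{12}^2G(x_1)G(x_2)/\varkappa\big\}.
\end{equation}
Here, with $s=\lambda^Tx$,
\[
G(x)=\exp\Big\{-\frac{g(s)}{2\vartheta}-\frac{|x|^2}{2(1+s)^2}\Big\},\qquad F(x)=G(x)\Big(1+s+\frac{|x|^2}{1+s}\Big).
\]
The homogeneous parts of $F$ of degrees $0$ to $4$ are
\[
1,\qquad s,\qquad\frac{|x|^2}2-\frac{s^2}{2\vartheta},\qquad\frac{s^3}{6\vartheta}-\frac{|x|^2s}2,
\]
\[
\Big(\frac1{8\vartheta^2}-\frac1{12\vartheta}\Big)s^4+\Big(\frac12-\frac1{4\vartheta}\Big)|x|^2s^2-\frac38|x|^4 .
\]
The last has expectation $|x|^4(\vartheta-1)/4$, which proves the second identity.

For bidegree $(3,3)$, expand the exponential in (\ref{int}). Against $F(x_1)F(x_2)$, its terms of orders $0,1,2,3$ contribute $c_{12}^3$ times $\vartheta/6$, $-1/2$, $\vartheta/2$ and $-1/6$. Against the second term in braces, its terms of orders $0,1$ contribute $c_{12}^3$ times $-\vartheta$ and $1$. The total is $c_{12}^3(1-\vartheta)/3$, which proves the third identity. \qed

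\medskip
The last lemma uses splitting and integration by parts, as in Bally and Caramellino (2016).

\begin{lemma}
Let $T=\Theta(P,\Delta)$ be evaluated at $\eps+f$, where $\Theta$ and each of its derivatives are bounded uniformly in $n$. Suppose that, w.o.p., $|\nabla_{P_1}\Theta|\ge c$ whenever $T$ lies in an open interval $\mathcal I'$. Then, for $\chi\in C_c^\infty(\mathcal I')$ and every integer $q\ge1$, uniformly in $t$,
\[
|E\chi(T)e^{itT}|\prec|t|^{-q}+n^{-q}.
\]
\end{lemma}

{\bf Proof:} Let $\varrho$ be a density obtained by rescaling $\exp\{-1/(1-x^2)\}1\{|x|<1\}$ to an interval of length $c$. By (A4), $\eps_i$ can be generated so that it is drawn from a translate of $\varrho$ when $\iota_i=1$. Here the $\iota_i$ are independent Bernoulli variables with a fixed mean $\bar\iota>0$. Condition on $\iota$ and on the errors with $\iota_i=0$. The other errors then have a smooth, compactly supported product density $\varpi$.

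Let $\partial=(\partial_{(1)},\dots,\partial_{(p)})$ differentiate along the columns of $\diag(\iota)w$. These directions have bounded norms $\|\cdot\|$ and $\|\cdot\|_*$. We have $\partial S=\bar\iota\,w^Tw+\Op(n^{-1/2})$, while the other arguments of $\Theta$ have gradients $\Op(n^{-1/2})$. Hence, w.o.p., $|\partial T|\ge c'$ when $T\in\mathcal I'$. At a cost $O(n^{-q})$ we insert a smooth function of $|\partial T|^2$ that vanishes for $|\partial T|\le c'/2$.

Now integrate by parts $q$ times, using
\[
e^{itT}=(it)^{-1}|\partial T|^{-2}\,\partial T\cdot\partial e^{itT}.
\]
Since $T$ is regular, each resulting term is at most $|t|^{-q}E\{\Xi^C|\partial^\alpha\varpi|/\varpi\}$ for a multi-index with $|\alpha|\le q$. The ratio $\partial^\alpha\varpi/\varpi$ is a polynomial in the sums $\sum_i\iota_iw_i^j(\log\varrho)^{(j)}$, evaluated at the translated errors. All derivatives of $\log\varrho$ have finite moments under $\varrho$. These sums thus have bounded moments: for $j=1$ the summands are independent and centred, and for $j\ge2$ we have $\sum_i|w_i|^j\le C$. \qed

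\medskip
{\bf Proof of Theorem 3:} \emph{Step 1: smooth approximations.} Let $\Lambda_1=\Lambda(P)-2y^Tz$ and
\[
\Lambda_2=(1-\tilde a)\,\frac{S^T(P_2-R)^{-1}S}{S^TP_2^{-1}S}\,\Lambda_1,
\]
where $\tilde a$ is $\hat a$ with $\hat V$ replaced by $P_2$. We view both as functions of $(P,\Delta)$. To do so, write $\hat P_4$, $\hat P_3^{\otimes2}$, $\hat\Gamma$ and $R$ as $P_4$, $P_3^{\otimes2}$, $\Gamma$ and $V-I$ plus components of $\Delta$.

Since $u=e+AdS$, (\ref{wh}) gives $\hat V-P_2\prec1/n$. Replacing $\hat V$ by $P_2$ therefore changes $\hat a$ by $\Op(n^{-2})$. With $R$ held fixed, it changes the ratio of quadratic forms by $\Op(\|R\|/n)=\Op(\tau)$, because that ratio is identically one when $R=0$. By Lemma 3,
\[
\ell=\Lambda_1+\Op(\tau),\qquad \ell^*=\Lambda_2+\Op(\tau)
\]
whenever $S$ is bounded. Also, the factor in (\ref{star}) lies in $[c,C]$ w.o.p.

Choose a smooth nondecreasing $\psi\ge0$ that is the identity on an open interval $\mathcal I'\supset\mathcal I$, and is constant on $(-\infty,c]$ and on $[C,\infty)$. At the points $(S,v,0,0,0;0)$, both $\Lambda_1$ and $\Lambda_2$ are uniformly positive definite quadratic forms in $S$. So $\psi(\Lambda_j)$ is smooth for $S$ in a fixed wide annulus and the other variables in a fixed neighbourhood of $(v,0,0,0;0)$. It is constant near each boundary of the annulus, and we extend it by these constants to all $S$. Multiplying by an even cutoff in the other variables gives an even function $\Theta_j$ with uniformly bounded derivatives. Let $T_j=\Theta_j(P,\Delta)$, evaluated at $\eps+f$.

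Under the true law, the other variables are within $\Op(n^{-1/2})$ of $(v,0,0,0;0)$. So the cutoff equals one w.o.p., and Lemma 7 applies to $T_j$. By Lemma 3, which also covers large $|S|$,
\begin{equation}\label{close}
\psi(\ell)-T_1\prec\tau,\qquad\psi(\ell^*)-T_2\prec\tau .
\end{equation}

\emph{Step 2: smooth test functions.} Put $T_1^\infty=\psi\{(1+a)U^TV^{-1}U\}$ and $T_2^\infty=\psi(|U|^2)$. We claim that, for smooth $\varphi_0$,
\begin{equation}\label{smooth}
|E\varphi_0(T_j)-E\varphi_0(T_j^\infty)|\prec\tau\|\varphi_0\|_{C^{q_0}} .
\end{equation}
Normalize $\|\varphi_0\|_{C^{q_0}}=1$, put $\varphi=\varphi_0\circ\psi$, and apply Lemma 5 to $\varphi_0\circ\Theta_j$. The term containing $\mathcal L$ has coefficients $\Op(1/n)$ and depends smoothly on $(v,V,\Gamma)=(I,I,0)+\Op(h)$. In that term we may therefore set $(v,V,\Gamma)=(I,I,0)$, at a cost $\Op(\tau)$. By rotation invariance,
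\begin{equation}\label{rot}
E\{\varphi'(|U|^2)\,U^TDU\}=I_\varphi\tr D .
\end{equation}

For $j=1$, Lemma 6 gives
\[
E\varphi_0(T_1)=E\varphi(U^Tv^{-1}U)+(pa+\tr D)I_\varphi+\Op(\tau).
\]
Now $a\prec1/n$, so $(1+a)V^{-1}=v^{-1}+aI+D+\Op(\tau)$. By (\ref{rot}), $E\varphi_0(T_1^\infty)$ has the same expansion.

For $j=2$, the value of $\Lambda_2$ at $(U,v,0,0,0;0)$ is
\[
\{1+p^{-1}\tr D+\Op(\tau)\}\,U^T(I+D)^{-1}U .
\]
By (\ref{rot}), the leading term in Lemma 5 is $E\varphi(|U|^2)+\Op(\tau)$. In the term containing $\mathcal L$ we have $\Lambda_2=(1-\tilde a)\Lambda$. After adding points $x_1$ and $x_2$, the only terms of $p\tilde a$ that can contribute to bidegrees $(4,0)$, $(2,2)$ or $(3,3)$ are $\frac12|x_1|^4$ and $-\frac23(x_1^Tx_2)^3$. They contribute $-\frac12|x_1|^4I_\varphi$ and $\frac23(x_1^Tx_2)^3I_\varphi$, which cancel the values in Lemma 6. This proves (\ref{smooth}).

\emph{Step 3: distribution functions.} Take $\chi\in C_c^\infty(\mathcal I')$ equal to one on a neighbourhood of $\mathcal I$, and let $x$ lie in a smaller neighbourhood. Let $\varphi_x$ be the convolution of $1_{[-2,x]}$ with the uniform density on $[0,n^{-3}]$. Its Fourier transform is at most $C\min(|t|^{-1},n^3t^{-2})$. Let $\varphi_0$ be the convolution of $\varphi_x$ with $n^\delta k_0(n^\delta\cdot)$, where $k_0$ is a real Schwartz function whose Fourier transform is one on $[-1,1]$. Then $\|\varphi_0\|_{C^{q_0}}\le Cn^{q_0\delta}$.

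On $[0,\infty)$, the function $(1-\chi)(\varphi_x-\varphi_0)$ is $O(n^{-q})$ for every $q$. The Fourier transform of $\varphi_x-\varphi_0$ vanishes on $[-n^\delta,n^\delta]$. Fourier inversion and Lemma 7, with $q$ large, therefore give
\[
E(\varphi_x-\varphi_0)(T_j)=O(n^{-2}).
\]
The same holds for $T_j^\infty$, whose density has uniformly bounded derivatives on the support of $\chi$. By (\ref{smooth}),
\[
E\varphi_x(T_j)-E\varphi_x(T_j^\infty)=O(n^{(q_0+1)\delta}\tau).
\]
For $x\in\mathcal I$, (\ref{close}) shows that $P(\ell\le x)$ lies between $E\varphi_{x-n^\delta\tau}(T_1)$ and $E\varphi_{x+n^\delta\tau}(T_1)$, up to $O(n^{-2})$. The same is true for $\ell^*$ and $T_2$. Since $T_j^\infty$ has a bounded density near $\mathcal I$ and $\delta$ is arbitrary, the theorem follows. \qed

\medskip
{\bf Proof of Theorems 1 and 2:} Choose $\delta_n\downarrow0$ so slowly that the conclusions of Lemma 1 hold with the factor $n^{\delta_n}$, outside a set of designs of probability $O(n^{-3})$. Every sequence of the remaining designs, with its conditional error laws, satisfies the assumptions of Theorem 3, and $h/n\le n^{\delta_n}\rho_n$. Applying Theorem 3 to a nearly worst design for each $n$ gives the bounds uniformly. \qed

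\medskip
{\bf Proof of Corollary 1:} (i) With constant variance, $V\le I$ and
\[
\tr(I-V)=\sum_iA_{ii}\tZ_i^T(\tZ^T\tZ)^{-1}\tZ_i .
\]
By the proof of Lemma 1, the eigenvalues of $\tZ^T\tZ$ are of order $n$ w.o.p. Given the curves, $\sum_iA_{ii}|(M\eta)_i|^2$ has mean of order $\sum_iA_{ii}M_{ii}\asymp k$, and fluctuation $\Op(\sqrt k)$ by (\ref{wh}). Since $\|\tZ-M\eta\|_F\prec n^{-c}$, we get $\tr(I-V)\asymp k/n$ w.o.p.

The derivative of $P(U^TV^{-1}U\le x_\gamma)$ in each eigenvalue of $V$ lies between two positive constants when the eigenvalues are in $[c,1]$. Both $a$ and $\rho_n$ are $\Op(1/n)$, whereas $k\ge n^c$. Theorem 1 now gives the order of the coverage error, and hence the criterion for the chi-square limit. If $k/n\to\kappa>0$, then $X$ is Gaussian, and (\ref{beta}) gives $V\to(1-\kappa)I$ in probability.

(ii) This is Theorem 2 with the stated values of $k$.

(iii) Moving from $\beta_0$ to $\beta$ adds the vector $-\tZ t/\sqrt n$, of bounded norm, to $\eps+f$. The bounds of Lemma 2 remain true with $h$ replaced by one, and so does the proof of Lemma 3. Thus $\ell(\beta)=S^TP_2^{-1}S+o_p(1)$. Since also $\hat V-P_2$, $\hat J-I$ and $\hat a$ are $o_p(1)$, the claim follows from (\ref{star}). \qed

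\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.

Bickel, P. J. and Ghosh, J. K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. \emph{Ann. Statist.} 18.

Bravo, F., Escanciano, J. C. and Van Keilegom, I. (2020). Two-step semiparametric empirical likelihood inference. \emph{Ann. Statist.} 48.

Cardot, H., Ferraty, F. and Sarda, P. (2003). Spline estimators for the functional linear model. \emph{Statist. Sinica} 13.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113.

Chang, J., Chen, S. X., Tang, C. Y. and Wu, T. T. (2021). High-dimensional empirical likelihood inference. \emph{Biometrika} 108.

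Chen, S. X. (1993). On the accuracy of empirical likelihood confidence regions for linear regression model. \emph{Ann. Inst. Statist. Math.} 45.

Chen, S. X. and Cui, H. (2006). On Bartlett correction of empirical likelihood in the presence of nuisance parameters. \emph{Biometrika} 93.

Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. \emph{Biometrika} 96.

de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.

DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19.

Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35.

Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. \emph{J. Amer. Statist. Assoc.} 64.

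Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37.

Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. \emph{J. Amer. Statist. Assoc.} 117.

Matsushita, Y. and Otsu, T. (2021). Jackknife empirical likelihood: small bandwidth, sparse network and high-dimensional asymptotics. \emph{Biometrika} 108.

Mykland, P. A. (1995). Dual likelihood. \emph{Ann. Statist.} 23.

Owen, A. B. (1991). Empirical likelihood for linear models. \emph{Ann. Statist.} 19.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Shin, H. (2009). Partial functional linear regression. \emph{J. Statist. Plann. Inference} 139.

Su, H. and Chen, L. (2024). Empirical-likelihood-based inference for partially linear models. \emph{Mathematics} 12, 162.

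Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.} 5.

Yuan, M. and Zhang, Y. (2017). Empirical likelihood inference for partial functional linear regression models based on B-spline. arXiv preprint.

Zhang, D., Lin, X. and Sowers, M. (2007). Two-stage functional mixed models for evaluating the effect of longitudinal covariate profiles on a scalar outcome. \emph{Biometrics} 63.

Zhou, J., Chen, Z. and Peng, Q. (2016). Polynomial spline estimation for partial functional linear regression models. \emph{Comput. Statist.} 31.

Zhu, L. and Xue, L. (2006). Empirical likelihood confidence regions in a partially linear single-index model. \emph{J. R. Stat. Soc. B} 68.

}

\end{document}
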